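# Limit Points and Convergence Rate of a Short-Step Levenberg–Marquardt Method at Singular Solutions of Holomorphic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Hölderian local error bound is used to analyse the Levenberg–Marquardt (LM) method at singular solutions. It does not say which solution the method approaches, or whether the iterates actually attain its exponent. We study both questions for holomorphic systems and an LM method with prescribed short steps, whose parameter may be the usual $\mu\|F_k\|^2$. The method converges near every solution, without any rank or isolation assumption. An analytic set of solutions attracts a set of nearby complex starting points of positive measure if and only if it contains one of finitely many distinguished varieties of the system. If the solution set is a complex manifold, almost every nearby run has one of finitely many exact rates, and the slowest rate is given by the best Hölderian exponent. If the Jacobian has full row rank on a dense set of solutions, a switch to full steps gives quadratic convergence from almost every nearby complex point, whatever the exponent. For homogeneous polynomial systems and one choice of the LM parameter, we also find the global law of the limit from a Gaussian start, up to an arbitrarily small total variation error.

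**Keywords:** Levenberg–Marquardt method; nonlinear equations; Hölderian local error bound; critical solution; normal cone

## 1. Introduction

Nonlinear equations with singular or nonisolated solutions arise from redundant constraints, symmetries and overparametrized models. We consider

$$F(x)=0, \tag{1}$$

where $F$ is a holomorphic map from an open set $U\subset\mathbb C^n$ to $\mathbb C^m$. Every real analytic system extends locally to such a map. Let $X^*$ be the solution set and $J$ the Jacobian. With $F_k=F(x_k)$ and $J_k=J(x_k)$, the Levenberg–Marquardt (LM) direction [2,3] is

$$d_k=-(J_k^HJ_k+\lambda_kI)^{-1}J_k^HF_k, \tag{2}$$

where $H$ denotes the conjugate transpose. This is the ordinary LM direction for the real and imaginary parts of (1).

Yamashita and Fukushima [4] proved quadratic convergence for $\lambda_k=\|F_k\|^2$ under the local error bound

$$c\operatorname{dist}(x,X^*)\le\|F(x)\|\quad\text{for all }x\text{ near }x^*\in X^*. \tag{3}$$

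Fan and Yuan [5] extended this to $\lambda_k=\|F_k\|^\delta$ with $\delta\in[1,2]$. A solution at which (3) fails is called *critical*. To cover such solutions, Ahookhosh et al. [6], Wang and Fan [7], and Han and Rui [1] used the Hölderian local error bound

$$c\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma\quad\text{for all }x\text{ near }x^*. \tag{4}$$

Every analytic system satisfies (4) for some $\gamma\in(0,1]$. However, the superlinear rate in [1] requires $\gamma>1/2$, while the polynomial test Functions 1 and 2 of that paper have best exponent $1/2$.

Condition (4) also leaves a more basic question open. Critical solutions often form a thin subset of $X^*$. If the iterates miss that subset, then $\gamma$ has no effect on their asymptotic rate. Yet Newton-type methods are often attracted to it [8,9]. Building on Griewank [10], Izmailov, Kurennoy and Solodov [11] proved such attraction, also for the LM method, when $F$ is 2-regular in a direction of $\ker J(x^*)$. This is a sufficient condition involving second derivatives. We seek a necessary and sufficient condition that covers singularities of every order.

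We use the parameter

$$\lambda_k=\mu\|F_k\|^{2\theta}s_k^{2-2\theta},\qquad \mu>0,\quad 0\le\theta\le1, \tag{5}$$

where $s_k$ is a predicted residual level. For $\theta=1$, this is the classical rule with $\delta=2$, the exponent that performed best in [1]. We show that the limit of $(x_k,F_k/s_k)$ is distributed, up to bounded factors, like volume on the normal cone of the system. This gives the following results.

- The analytic sets that attract a positive measure of complex starting points are characterized completely (Theorem 3).
- On a solution set that is a complex manifold, critical solutions attract an open set whenever they exist, and the best exponent in (4) is attained by the iterates (Theorem 4).
- If $J$ has full row rank on a dense subset of $X^*$, singular solutions are almost surely avoided (Theorem 5).
- For homogeneous systems and $\theta=0$, the limiting probabilities of attraction are explicit (Theorem 6).

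The price of this generality is a short step length. Our theorems therefore do not contain the full-step results of [1,11].

The geometric tools are known. The normal cone, its distinguished varieties and its construction as a limit of graphs come from the intersection theory of Fulton and MacPherson [12]. Lazarsfeld [13] related these varieties to limits of solutions of perturbed equations. Describing Łojasiewicz exponents by orders of vanishing is due to Lejeune-Jalabert and Teissier [14]. The cancellation in Lemma 3 is a form of Moser's argument [15], and is closely related to Ruan's gradient-Hamiltonian flow as used by Harada and Kaveh [16]. In one variable, transport of area to zeros by a gradient flow was studied by Nazarov, Sodin and Volberg [17].

Section 2 presents the algorithm and determines its limit points. Section 3 treats the convergence rate. Section 4 gives the global law and examples, and Section 5 concludes.

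## 2. The Short-Step LM Algorithm and Its Convergence

The following assumption is in force throughout.

**Assumption 1.** *The set $U$ is open and connected, $F:U\to\mathbb C^m$ is holomorphic and not identically zero, and $x^*\in X^*$.*

Norms are 2-norms, and $N(x^*,b)$ is the closed ball of radius $b$. "Almost every" refers to Lebesgue measure on $\mathbb C^n$. We write $a_k\asymp b_k$ if the ratio stays between two positive constants.

---

**Algorithm 1** (Short-step LM algorithm)

**Step 1.** Choose $\mu>0$, $\theta\in[0,1]$, $\alpha\in(0,1/2]$ and $x_0\notin X^*$. Let $s_0$ be the integer power of 2 with $s_0\le\|F_0\|<2s_0$. Set $k=0$.

**Step 2.** Compute $\lambda_k$ from (5) and $d_k$ from (2).

**Step 3.** Set

$$h_k=\alpha\min\{1,s_k^3\},\qquad x_{k+1}=x_k+h_kd_k,\qquad s_{k+1}=(1-h_k)s_k.$$

**Step 4.** Increase $k$ by one and go to Step 2.

---

The substitution $x\mapsto\sqrt\mu\,x$ reduces the algorithm to the case $\mu=1$, which we assume from now on. Since $s_{k+1}^{-3}-s_k^{-3}\to3\alpha$, we have $s_k\asymp k^{-1/3}$. If $s_0\le1$ and $0<\beta\le1$, then $s_j^\beta-s_{j+1}^\beta\ge\beta h_js_j^\beta$, and hence

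$$\sum_{j\ge k}h_js_j^\beta\le\frac{s_k^\beta}{\beta},\qquad \sum_{j\ge0}\frac{h_j^2}{s_j^2}=\alpha\sum_{j\ge0}h_js_j=\alpha s_0. \tag{6}$$

We will follow the iterates on the rescaled graphs of $F$. Put

$$z_s(x)=(x,F(x)/s),\qquad \Gamma_s=z_s(U),\qquad z_k=z_{s_k}(x_k).$$

Let $\mathcal M$ be the closure in $U\times\mathbb C^m\times\mathbb C$ of the connected manifold

$$\{(x,y,s):s\ne0,\ F(x)=sy\}.$$

It is an irreducible analytic set of dimension $n+1$. The *normal cone*

$$\mathcal C=\{(x,y):(x,y,0)\in\mathcal M\}\subset X^*\times\mathbb C^m$$

is therefore analytic of pure dimension $n$. It records the limiting directions of the residual at each solution.

The connected group of scalings $y\mapsto ty$, $t\in\mathbb C\setminus\{0\}$, preserves $\mathcal C$ and hence each irreducible component $\mathcal C_i$. The projection of $\mathcal C_i$ to $U$ is thus the analytic set

$$Z_i=\{x:(x,0)\in\mathcal C_i\}.$$

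The sets $Z_i$ are the *distinguished varieties*. They cover $X^*$, and some may be proper subsets of others.

The components $\mathcal C_i$ are locally finite, so only finitely many $Z_i$ meet a compact set. Let $Z_1,\dots,Z_q$ be those containing $x^*$. Fix $b>0$ such that $N(x^*,3b)\subset U$ and no other $Z_i$ meets $N(x^*,2b)$.

Let $V_s$ be the $2n$-dimensional volume on $\Gamma_s$. In the coordinate $x$, its density is $\det(I+J^HJ/s^2)$ for $s>0$. The next lemma is the continuity of fibre integrals, applied to the function $s$ on $\mathcal M$.

**Lemma 1** ([18,19])**.** *There are positive integers $m_i$ such that the measure $V=\sum_i m_i\operatorname{vol}|_{\mathcal C_i}$ satisfies*

$$\lim_{s\downarrow0}\int\chi\,dV_s=\int\chi\,dV$$

*for every continuous $\chi$ with compact support in $U\times\mathbb C^m$. If $\mathcal M$ is smooth and $s$ is a submersion at some point of $\mathcal C_i\times\{0\}$, then $m_i=1$.*

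We next show that near $X^*$ the linearized equation always has a short approximate solution.

**Lemma 2.** *Let $K\subset U$ be a closed ball. There are $C>0$ and $\beta\in(0,1]$ such that, on $K\setminus X^*$,*

$$\psi(x):=\min_{\xi\in\mathbb C^n}\left\{\frac{\|F(x)+J(x)\xi\|^2}{\|F(x)\|^2}+\|\xi\|^2\right\}\le\min\{1,C\|F(x)\|^{2\beta}\}.$$

**Proof.** Taking $\xi=0$ gives $\psi\le1$. Moreover, $\psi=F^H(JJ^H+\|F\|^2I)^{-1}F$ is a quotient of real analytic functions whose denominator is positive outside $X^*$. Extend $\psi$ by zero on $X^*$.

Suppose this extension is discontinuous on $K$. Then, for some $\eta>0$, the semianalytic set $\{x\in K\setminus X^*:\psi(x)\ge\eta\}$ has a limit point in $X^*$. The curve selection lemma [20] gives a real analytic arc $x(t)$ that lies in this set for small $t>0$ and has $x(0)\in X^*$. Write $F(x(t))=t^af(t)$ with $a\ge1$ and $f(0)\ne0$. For $\xi=-tx'(t)/a$,

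$$F(x(t))+J(x(t))\xi=-t^{a+1}f'(t)/a.$$

Thus $\psi(x(t))=O(t^2)$, a contradiction.

Hence $\psi$ is continuous and subanalytic on $K$, and it vanishes wherever $F$ does. The Łojasiewicz inequality [21, Theorem 6.4] bounds such a function by a constant times a positive power of $\|F\|$. □

For $s>0$, write $\bar s=\min\{1,s\}$ and

$$y=F(x)/s,\quad P=J(x)/s,\quad \kappa=\|y\|^{2\theta},\quad M=\kappa I+P^HP,$$

with $\kappa=1$ when $\theta=0$. The LM direction is $d=d_s(x)=-M^{-1}P^Hy$. Put

$$w=y+Pd,\qquad \rho_s(x)=\kappa^{-n}\det M.$$

**Lemma 3.** *Let $K\subset U$ be a closed ball and $R\ge1$. Let $A_s$ consist of the points $x\in K$ with $\|F(x)\|\le Rs$ and, if $\theta>0$, also $\|F(x)\|\ge s/R$. There are $C,\varepsilon_0>0$ and $\beta\in(0,1]$ such that the following hold for all $s>0$ and $0<h\le\varepsilon_0\bar s$. Here $s'=(1-h)s$ and $T(x)=x+hd_s(x)$.*

(1) *For $x\in A_s$,*

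$$\|z_{s'}(T(x))-z_s(x)\|\le Ch\bar s^\beta. \tag{7}$$

(2) *The map $T$ is injective on $A_s$. Every point of $A_{s'}$ equals $T(x)$ for some $x$ satisfying (7).*

(3) *For $x\in A_s$, with $\det T'$ denoting the real Jacobian determinant,*

$$\left|\log\frac{\rho_{s'}(T(x))\det T'(x)}{\rho_s(x)}\right|\le C\left(\theta h\bar s^\beta+\frac{h^2}{\bar s^2}\right). \tag{8}$$

**Proof.** Take $\varepsilon_0\le1/2$. Define $A_s^+$ in the same way as $A_s$, using $4R$ and a slightly larger closed ball in $U$. Since $F$ is Lipschitz there, some $\varepsilon_1>0$ has the following property: every closed ball of radius $\varepsilon_1\bar s$ centred in $A_s\cup A_{s'}$ lies in $A_s^+$.

On $A_s^+$, the number $\kappa$ lies between two positive constants. The vector $d$ minimizes $\|y+P\xi\|^2+\kappa\|\xi\|^2$, so

$$\|w\|^2+\kappa\|d\|^2\le\max\{\|y\|^2,\kappa\}\,\psi(x).$$

Lemma 2 gives

$$\|d\|+\|w\|\le C\bar s^\beta. \tag{9}$$

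We also have

$$B\binom dw=\binom0y,\qquad B=\begin{pmatrix}\kappa I&P^H\\-P&I\end{pmatrix},\qquad \det B=\det M. \tag{10}$$

The Hermitian part of $B$ is $\operatorname{diag}(\kappa I,I)$. Therefore $\|B^{-1}\|\le C$, however large $P$ is. The first derivatives of $y$, $P$ and $\kappa$ with respect to $x$ are $O(1/\bar s)$, so (10) gives $\|d'\|\le C/\bar s$. We decrease $\varepsilon_0$ so that

$$h\|d\|\le\varepsilon_1\bar s/2,\qquad h\|d'\|\le1/2\quad\text{on }A_s^+, \tag{11}$$

and so that all steps from $A_s^+$ stay in a fixed closed ball in $U$.

(1) We have the identity

$$\frac{F(x+hd)}{s'}-y=\frac{hw}{1-h}+\frac{F(x+hd)-F(x)-hJ(x)d}{s'}. \tag{12}$$

The last term is $O(h^2\|d\|^2/s)$. Hence (9) and $h\le\bar s$ give (7) on all of $A_s^+$.

(2) By (11), two points of $A_s$ with the same image are within $\varepsilon_1\bar s$ of each other. The map $hd$ is a contraction on the segment joining them, so they coincide. For $x'\in A_{s'}$, the map $x\mapsto x'-hd_s(x)$ is a contraction of the closed ball of radius $\varepsilon_1\bar s$ about $x'$. Its fixed point is the required preimage.

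(3) For $0\le t\le h$, define

$$\ell(t)=\log\rho_{(1-t)s}(x+td)+\log\det(I+td'),$$

where $d$ and $d'$ are evaluated at $x$. Along this segment, the first derivatives of $B$ and $\kappa$ are $O(\bar s^{-1})$ and the second derivatives are $O(\bar s^{-2})$. The matrix $B^{-1}$ stays bounded. Together with (11), this gives $|\ell''(t)|\le C\bar s^{-2}$.

It remains to estimate $\ell'(0)$. Put $Q=F''(x)/s$ and $X=M^{-1}P^H(P+Q[d])$. At $t=0$,

$$\dot y=w,\qquad \dot P=P+Q[d],\qquad \dot\kappa=2\theta\kappa\,\frac{\operatorname{Re}(y^Hw)}{\|y\|^2}.$$

Here and below, terms with the factor $\theta$ are absent when $\theta=0$. The derivative of the first term of $\ell$ is therefore

$$2\operatorname{Re}\operatorname{tr}X+\dot\kappa\left(\operatorname{tr}M^{-1}-n/\kappa\right). \tag{13}$$

The derivative of the second term is the real trace of $d'$. Differentiating $\kappa d+P^H(y+Pd)=0$ in a direction $\xi$, and using $Q[\xi]d=Q[d]\xi$, gives

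$$d'\xi=-X\xi-M^{-1}Q[\xi]^Hw-2\theta\kappa\,\frac{\operatorname{Re}(y^HP\xi)}{\|y\|^2}\,M^{-1}d.$$

The first map on the right is complex linear and has real trace $-2\operatorname{Re}\operatorname{tr}X$. The second is conjugate linear, so its real trace is zero. The third has real rank at most one and trace $2\theta\kappa\|d\|^2/\|y\|^2$.

Adding these traces to (13), the terms containing $X$ cancel. By (9), what remains is $O(\theta\bar s^\beta)$. Taylor's formula now gives (8). □

**Theorem 1.** *There are $C,\beta>0$ and an integer power $\varepsilon$ of 2 such that Algorithm 1 is well defined for every $x_0$ in*

$$\mathcal N=\{x:\|x-x^*\|<b,\ 0<\|F(x)\|<2\varepsilon\}.$$

*The sequence $z_k$ converges to a point $z_\infty=(x_\infty,y_\infty)\in\mathcal C_1\cup\dots\cup\mathcal C_q$. In particular, $x_\infty\in X^*$. Moreover,*

$$\sum_{j\ge k}\|z_{j+1}-z_j\|\le Cs_k^\beta,\qquad \tfrac12s_k\le\|F_k\|\le3s_k. \tag{14}$$

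**Proof.** Apply Lemma 3 with $K=N(x^*,2b)$ and $R=3$. We have $s_0\le\varepsilon$ and $1\le\|F_0\|/s_0<2$. For small $\varepsilon$, the step lengths satisfy $h_k\le\varepsilon_0s_k$.

As long as $x_k\in A_{s_k}$, (6) and (7) bound the total displacement of $z_k$ by $C\varepsilon^\beta$. Choose $\varepsilon$ so that this is less than $\min\{b/2,1/4\}$. Induction then gives $x_k\in A_{s_k}$ for all $k$, together with (14). Finally, $(z_k,s_k)\in\mathcal M$, the set $\mathcal M$ is closed, and $s_k\to0$. □

**Theorem 2.** *Fix an integer power $s_0\le\varepsilon$ of 2, and let*

$$\Omega=\{x\in\mathcal N:s_0<\|F(x)\|<2s_0\}.$$

*Let $\nu$ be the image of Lebesgue measure on $\Omega$ under $x_0\mapsto z_\infty$. There is a constant $C$, which may depend on $s_0$, such that $\nu\le CV$ everywhere and $\nu\ge V/C$ on*

$$W=\{(x,y):\|x-x^*\|<b/2,\ 5/4<\|y\|<7/4\}.$$

**Proof.** All runs from $\Omega$ use the same $s_k$ and $h_k$. By Lemma 3, the map $\Phi_k:x_0\mapsto x_k$ is an injective local diffeomorphism. Summing (8) and using (6) shows that

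$$\frac{\rho_{s_k}(\Phi_k(x_0))\det\Phi_k'(x_0)}{\rho_{s_0}(x_0)}$$

lies between two positive constants independent of $k$ and $x_0$.

The function $\rho_{s_0}$ is bounded above and below on $\Omega$. Since $1/4\le\kappa\le9$ along the runs, $\rho_{s_k}$ is within a factor $9^n$ of the density of $V_{s_k}$. Hence the image $\nu_k$ of Lebesgue measure under $x_0\mapsto z_k$ satisfies $V_{s_k}/C\le\nu_k\le CV_{s_k}$ on the range of this map.

That range contains $W\cap\Gamma_{s_k}$. Indeed, start from a point of this set and apply Lemma 3(2) backwards $k$ times. The total displacement is less than $\min\{b/2,1/4\}$. Each preimage therefore lies in the corresponding set $A_{s_j}$, and the last one lies in $\Omega$.

By Theorem 1 and dominated convergence, $\nu_k\to\nu$ weakly. Test the upper inequality against nonnegative continuous functions of compact support, and the lower inequality against those supported in $W$. Lemma 1 gives the result. □

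We can now characterize the sets of solutions that attract the method.

**Theorem 3.** *Under Assumption 1, the following hold.*

(1) *If an analytic subset $Y$ of $U$ contains none of $Z_1,\dots,Z_q$, then $x_\infty\notin Y$ for almost every $x_0\in\mathcal N$.*

(2) *For each $i\le q$, every neighbourhood of $x^*$ contains a nonempty open set of starting points for which $x_\infty\in Z_i$.*

*Thus $Y$ attracts a subset of $\mathcal N$ of positive measure if and only if $Y$ contains one of $Z_1,\dots,Z_q$.*

**Proof.** (1) Each set $\mathcal C_i\cap(Y\times\mathbb C^m)$, $i\le q$, is a proper analytic subset of the irreducible set $\mathcal C_i$. It therefore has zero $2n$-dimensional volume, and Theorem 2 proves the claim on each $\Omega$. These countably many sets cover $\mathcal N$ up to countably many level sets of $\|F\|$, which are null.

(2) Since $\dim X^*<n$, no component of $\mathcal C$ lies in $\{y=0\}$. Hence the points of $\mathcal C_i$ that have $y\ne0$ and lie on no other component are dense in $\mathcal C_i$. Choose such a point $(\bar x,u)$ with $\bar x$ as close to $x^*$ as desired. By the definition of $\mathcal C$, after multiplying $u$ by a nonzero complex number we may assume that $F(x)/\|F(x)\|\to u$ along a sequence $x\to\bar x$.

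The compact segment $\{(\bar x,tu):1\le t\le2\}$ has a neighbourhood that meets no other component. Consider the starting points with

$$\|x_0-\bar x\|<\eta,\qquad \bigl\|F_0/\|F_0\|-u\bigr\|<\eta. \tag{15}$$

They form a nonempty open set. For small $\eta$, the point $z_0$ is close to the segment and $s_0$ is small. By (14), $z_\infty$ lies in the chosen neighbourhood. Thus $z_\infty\in\mathcal C_i$ and $x_\infty\in Z_i$. □

The attraction statement has a real counterpart.

**Corollary 1.** *Let $m=n$, let $F$ be real at real points, and let $x^*$ be real. Suppose the limits of $F(x)/\|F(x)\|$ along real sequences $x\to x^*$ contain a nonempty open subset of the real unit sphere. Then every neighbourhood of $x^*$ contains a nonempty open subset of $\mathbb R^n$ from which Algorithm 1 converges to $x^*$ itself, even if $x^*$ is not isolated.*

**Proof.** The fibre of $\mathcal C$ over $x^*$ is analytic and contains an open subset of $\mathbb R^n$, so it equals $\mathbb C^n$. Thus $\{x^*\}\times\mathbb C^n$ is a component of $\mathcal C$. The other components meet it in a proper analytic subset, which is invariant under scaling and contains no open subset of $\mathbb R^n$. Choose a real limit direction $u$ outside this subset, and use the real points of (15) with $\bar x=x^*$. □

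The 2-regularity condition of [11] implies this hypothesis. For $e\in\ker J(x^*)$,

$$t^{-2}F(x^*+te+t^2\xi)\to J(x^*)\xi+\tfrac12F''(x^*)[e,e].$$

At a 2-regular direction $e$, the right side is a submersion in $(e,\xi)$, so its range has interior points.

**Remark 1.** Theorem 3(2) and Corollary 1 allow longer steps. It suffices that $h_k\le1/2$, that $\sum h_k=\infty$, and that

$$\|F(x_k+h_kd_k)-F_k-h_kJ_kd_k\|\le h_ks_k/\log^2s_k.$$

Then (9) and (12) bound the total displacement by $C/|\log s_0|$. Those two proofs use only that this bound tends to zero with $s_0$.

## 3. Convergence Rate

We first consider smooth solution sets, such as isolated solutions and affine sets of Lagrange multipliers.

**Assumption 2.** *Near $x^*$, the set $X^*$ is a complex submanifold, possibly of dimension zero.*

No condition is imposed on the rank of $J$. If $J(x^*)$ is injective on the normal space of $X^*$, Taylor's formula gives (3). Otherwise $F(x^*+te)=O(t^2)$ for some normal vector $e\ne0$, and (4) forces $\gamma\le1/2$. Hence every critical case of the next theorem lies outside the range of the superlinear result in [1].

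**Theorem 4.** *Under Assumptions 1 and 2, there are rational numbers $\gamma_1,\dots,\gamma_l\in(0,1]$, depending only on $F$ and $x^*$, with the following properties.*

(1) *For almost every $x_0$ near $x^*$, there is an index $j$ such that*

$$\operatorname{dist}(x_k,X^*)\asymp\|F_k\|^{\gamma_j}\asymp k^{-\gamma_j/3}. \tag{16}$$

*The implied constants may depend on $x_0$.*

(2) *For each $j$, every neighbourhood of $x^*$ contains a nonempty open set of starting points satisfying (16).*

(3) *The error bound (4) holds near $x^*$ if and only if $\gamma\le\min_j\gamma_j$.*

(4) *If $x^*$ is critical, every neighbourhood of $x^*$ contains a nonempty open set of starting points whose limits are critical solutions.*

**Proof.** Shrink $U$ and $b$ so that $X^*=g^{-1}(0)$ for a holomorphic submersion $g$, with $\|g(x)\|\asymp\operatorname{dist}(x,X^*)$ on $N(x^*,2b)$.

Let $\Pi:\widehat{\mathcal M}\to\mathcal M$ be the normalization. We use three standard facts [22]:

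- The map $\Pi$ is proper and surjective with finite fibres, and it is biholomorphic over $\{s\ne0\}$.
- The singular set of $\widehat{\mathcal M}$ has codimension at least two.
- Holomorphic functions on $\widehat{\mathcal M}$ extend across analytic sets of codimension at least two.

Identify $\mathcal C$ with $\mathcal C\times\{0\}$, and regard $s$ and $g$ as functions on $\widehat{\mathcal M}$. Each irreducible component of $\{s=0\}$ maps onto a component of $\mathcal C$. Let $E_1,\dots,E_l$ be those lying over $\mathcal C_1,\dots,\mathcal C_q$. There are finitely many, because each meets the finite fibre over $(x^*,0,0)$. Define

$$\gamma_j=\frac{\min_i\operatorname{ord}_{E_j}g_i}{\operatorname{ord}_{E_j}s},$$

where $\operatorname{ord}_{E_j}$ is the order of vanishing along $E_j$. These numbers are positive and rational.

There is an analytic set $S\subset\bigcup_jE_j$ of dimension at most $n-1$ such that, near each point of $E_j\setminus S$, the space $\widehat{\mathcal M}$ is smooth and

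$$\|g\|\asymp|s|^{\gamma_j}. \tag{17}$$

Indeed, let $S$ contain the points of $\bigcup_jE_j$ at which $\widehat{\mathcal M}$ or $\{s=0\}$ is singular. For each $j$, choose a $g_i$ of minimal order along $E_j$, and add the points where $E_j$ meets the other components of $\{g_i=0\}$.

Join consecutive points $(z_k,s_k)$ by the arcs

$$t\mapsto\bigl(z_{(1-t)s_k}(x_k+td_k),\,(1-t)s_k\bigr),\qquad 0\le t\le h_k.$$

By (6) and (7), the resulting path in $\mathcal M\cap\{s\ne0\}$ has diameter $O(s_0^\beta)$ and tends to $(z_\infty,0)$. It lifts uniquely to $\widehat{\mathcal M}$. The preimage of a small neighbourhood of any point splits into disjoint small neighbourhoods of the points in its fibre. By connectedness, the lifted path converges to one point over $(z_\infty,0)$.

(1) The set $\Pi(S)$ has dimension at most $n-1$. By Theorem 2, almost every limit $z_\infty$ avoids it. The lifted path then converges to a point of some $E_j\setminus S$. Now (14) and (17) give (16).

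(2) Choose $z=(\bar x,\bar y)\in\Pi(E_j)\setminus\Pi(S)$ with $\bar x$ close to $x^*$ and $1<\|\bar y\|<2$. Let $\hat z\in E_j$ lie over $z$. Take a neighbourhood $O$ of $(z,0)$ whose preimage splits as above, so small that (17) holds on the piece $\widehat O$ containing $\hat z$.

The nonconstant holomorphic function $s$ is open near $\hat z$. It therefore takes arbitrarily small values $s_0=2^{-a}$, $a\in\mathbb N$, at points arbitrarily close to $\hat z$. Such a point is the lift of $(z_{s_0}(x_0),s_0)$ for some $x_0$ with $s_0<\|F(x_0)\|<2s_0$. If it is close enough to $\hat z$, the paths from $x_0$ and from all nearby starting points stay in $O$. Their lifts stay in $\widehat O$, so (16) holds for all of them.

Since $\|F\|\le C\operatorname{dist}(\cdot,X^*)$, this also shows that $\gamma_j\le1$.

(3) By (14), the runs in (2) can be chosen to stay in any given neighbourhood of $x^*$. Hence (4) implies $\gamma\le\gamma_j$ for every $j$.

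Conversely, write $\min_j\gamma_j=a/p$ with positive integers $a,p$. Consider the part of $\widehat{\mathcal M}$ over the interior of $N(x^*,2b)$. By (17), each function $g_i^p/s^a$ is locally bounded there outside $S$, and so is holomorphic outside $S$. It extends across $S$, which has codimension at least two. It is therefore bounded on the compact set where

$$x\in N(x^*,b),\qquad \|y\|\le1,\qquad |s|\le1.$$

Evaluating at $s=\|F(x)\|$ and $y=F(x)/s$ gives $\|g(x)\|\le C\|F(x)\|^{a/p}$ near $x^*$. This proves the error bound (4) for every $\gamma\le a/p$.

(4) If $x^*$ is critical, part (3) gives an index with $\gamma_j<1$. Along the corresponding runs from part (2), $\operatorname{dist}(x_k,X^*)/\|F_k\|\to\infty$. Hence the local error bound fails at $x_\infty$. □

The outcome is the opposite when the singularity comes from the shape of the solution set and the equations are regular on a dense part of it. Let $\sigma_k$ be the $m$th singular value of $J_k$.

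**Theorem 5.** *Suppose that $J$ has rank $m$ on a dense subset of $X^*$. Run Algorithm 1 until $\sigma_k^4\ge\|F_k\|$, and from then on take full steps $x_{k+1}=x_k+d_k$ with $\lambda_k=\|F_k\|^2$. For almost every complex $x_0$ near $x^*$, the switch occurs, and the iterates either reach a solution or converge Q-quadratically to a solution at which $J$ has rank $m$. No restriction is placed on the exponent in (4).*

**Proof.** The set $X^*$ has pure dimension $n-m$. Its analytic subset $Y=\{x\in X^*:\operatorname{rank}J(x)<m\}$ has smaller dimension. Since $\mathcal C_i\subset Z_i\times\mathbb C^m$ has dimension $n$, every $Z_i$ has dimension at least $n-m$. Thus $Y$ contains no $Z_i$.

By Theorem 3, almost every run of Algorithm 1 has its limit outside $Y$. Along such a run, $\sigma_k$ has a positive limit and $F_k\to0$, so the switch occurs.

Let $L$ be a Lipschitz constant of $J$ on $N(x^*,3b)$. If $\|F_k\|\le\min\{1,\sigma_k^4\}$, a full step satisfies

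$$\|d_k\|\le\|F_k\|/\sigma_k\le\|F_k\|^{3/4},\qquad \|F_k+J_kd_k\|\le\|F_k\|^3/\sigma_k^2.$$

Consequently,

$$\|F_{k+1}\|\le(1+L)\frac{\|F_k\|^2}{\sigma_k^2}\le(1+L)\|F_k\|^{3/2},\qquad \sigma_{k+1}\ge\sigma_k\bigl(1-L\|F_k\|^{1/2}\bigr).$$

By (14), the residual at the switch is at most $3\|F_0\|$. For $x_0$ close enough to $x^*$, we therefore have $\|F_{k+1}\|\le\|F_k\|/16$ and $\sigma_{k+1}\ge\sigma_k/2$. The switching inequality persists, and the iterates stay in $N(x^*,3b)$ and converge to a solution $\tilde x$.

The product of the factors $1-L\|F_k\|^{1/2}$ is positive, so $\inf\sigma_k>0$ after the switch. Hence $\|F_{k+1}\|=O(\|F_k\|^2)$ and $\|x_k-\tilde x\|\asymp\|F_k\|$, which gives Q-quadratic convergence. □

## 4. Homogeneous Systems and Examples

For homogeneous systems, the law of the limit can be computed globally. Let $U=\mathbb C^n$, and let the $i$th component of $F$ be a homogeneous polynomial of degree $D_i\ge1$. The number of equations and the solution set are arbitrary. Put

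$$\mathcal E(x,y)=\|x\|^2+\sum_{i=1}^mD_i|y_i|^2,\qquad \nu_*=\pi^{-n}e^{-\mathcal E}\,V.$$

**Theorem 6.** *The measure $\nu_*$ is a probability measure on $\mathcal C$. Run Algorithm 1 with $\theta=0$ and $\mu=1$, using a fixed $s_0\ge1$ in place of the choice in Step 1. Draw $x_0$ from the density $\pi^{-n}e^{-\|x\|^2}$. For every $\eta>0$, there are $s_0$ and $\alpha_0$ such that, for all $\alpha\le\alpha_0$ and all Borel sets $E$,*

$$\bigl|\mathbb P(z_k\text{ converges to a point of }E)-\nu_*(E)\bigr|\le\eta.$$

**Proof.** Fix $L>2$, and apply Lemma 3 with $K=\{\|x\|^2\le L+1\}$ and $R=\sqrt{L+1}$. Then $\mathcal E(z_s(x))\le L+1$ implies $x\in A_s$. Since $\theta=0$, the function $\rho_s$ is exactly the density of $V_s$.

Let $D=\operatorname{diag}(D_i)$. Euler's identity gives $Px=Dy$, and (10) gives $d=-P^Hw$. Along the segment used in Lemma 3(3), the derivative of $\mathcal E$ at $t=0$ is therefore

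$$2\operatorname{Re}\bigl(x^Hd+(Dy)^Hw\bigr)=0.$$

Its second derivative is $O(\bar s^{-2})$. By this and (8), one step changes both $\mathcal E$ and the logarithm of the volume element by at most $Ch_k^2\bar s_k^{-2}$. The sum of these errors is at most

$$\Delta=C\alpha(2+\log s_0),$$

where $C$ depends on $F$ and $L$ only.

Take $\alpha\le\varepsilon_0$ so small that $\Delta<1$, and that one displacement of the size (7) from $\{\mathcal E\le L\}$ stays in $\{\mathcal E\le L+1\}$. By induction, every run with $\mathcal E(z_0)<L$ stays in $\{\mathcal E\le L+1\}$. It converges by (7), because $\sum h_k\bar s_k^\beta<\infty$. The map $z_0\mapsto z_k$ is injective on these runs. Applying Lemma 3(2) backwards shows that its range contains $\Gamma_{s_k}\cap\{\mathcal E<L-1\}$.

Start these runs from the measure $\pi^{-n}e^{-\mathcal E}V_{s_0}$ restricted to $\{\mathcal E<L\}$. Let $\tilde\nu$ be its image under $z_0\mapsto z_\infty$. Passing to the limit as in Theorem 2 gives

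$$e^{-2\Delta}\,\nu_*|_{\{\mathcal E<L-1\}}\le\tilde\nu\le e^{2\Delta}\nu_*. \tag{18}$$

By dominated convergence, as $s_0\to\infty$ the starting measure, viewed in the coordinate $x$, tends in total variation to the Gaussian measure restricted to $\{\|x\|^2<L\}$.

Compare total masses in (18), letting first $\alpha\to0$ and then $s_0\to\infty$. This yields

$$\nu_*(\mathcal E<L-1)\le\mathbb P(\|x_0\|^2<L)\le\nu_*(\mathcal C).$$

Letting $L\to\infty$ gives $\nu_*(\mathcal C)=1$. The stated estimate follows from (18) by choosing $L$ large, then $s_0$ large, and then $\alpha$ small. □

**Corollary 2.** *In Theorem 6, suppose that $m<n$ and that $J$ has rank $m$ on a dense subset of $X^*$. Then the $x$-marginal of $\nu_*$ is*

$$\frac{e^{-\|x\|^2}}{\pi^{n-m}D_1\cdots D_m}\operatorname{vol}|_{X^*}.$$

*Up to total variation error $\eta$, the point $x_\infty/\|x_\infty\|$ is thus uniformly distributed on the intersection of $X^*$ with the unit sphere, even if $X^*$ is singular or reducible.*

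**Proof.** Over the solutions of full rank, $\mathcal M$ is the manifold $F(x)=sy$, and $s$ is a submersion on it. The rest of $\mathcal C$ has dimension less than $n$. Hence $V$ is the product volume on $X^*\times\mathbb C^m$. Integrating over $y$ gives the formula, and polar coordinates on the cone $X^*$ give uniformity. □

The following examples are exact calculations rather than numerical experiments.

**Example 1.** Let $F(x)=(x_1x_2^{p-1},\,x_1^p)$ with $p\ge2$. The solution set is the line $x_1=0$, and the origin is its only critical point. For $p=2$, this is, up to scaling and a shift of the multiplier, the Lagrange system for minimizing $t^2$ subject to $t^2=0$.

Over $x_2\ne0$, the set $\mathcal M$ is a graph over $(x_2,y_1,s)$. The corresponding component of $\mathcal C$ is $\{x_1=y_2=0\}$, with multiplicity one. Its mass is

$$\pi^{-2}\int_{\mathbb C^2}e^{-|x_2|^2-p|y_1|^2}=\frac1p.$$

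Up to the error $\eta$ of Theorem 6, the single critical solution therefore attracts the method with probability $1-1/p$.

**Example 2.** Let $F(x)=(x_1x_2,\,x_1^2+x_2^p)$. For $p=2$, this is Function 2 of [1]. For $p>2$, eliminating $x_1$ from $F(x)=sy$ gives

$$x_2^{p+2}-sy_2x_2^2+s^2y_1^2=0.$$

When $y_1y_2\ne0$, the Newton polygon gives two solutions with $\|x\|\asymp|s|^{1/2}$ and $p$ solutions with $\|x\|\asymp|s|^{1/p}$. The exponents in Theorem 4 are thus $1/2$ and $1/p$. The best exponent in (4) is $1/p$, but both rates occur on open sets of starting points arbitrarily close to the origin.

**Example 3.** Let $F(x)=x_1^p+x_2^p$ with $p$ even. The solution set consists of $p$ complex lines, and the best exponent at the origin is $1/p$. Theorem 5 nevertheless gives quadratic convergence from almost every nearby complex point.

Real starting points produce real iterates, and the origin is the only real solution. By Theorem 1, it attracts all nearby real starting points. Complex starting points are therefore essential in Theorems 3(1) and 5.

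## 5. Conclusions

For holomorphic equations, the normal cone determines where the short-step LM method converges from almost every complex starting point near a solution. When the solution set is a complex manifold, critical solutions attract the method without any 2-regularity assumption, and the best Hölderian exponent is its exact rate on an open set. When the Jacobian has full row rank on a dense set of solutions, singular solutions are almost surely avoided, and a switch to full steps gives quadratic convergence.

The almost-everywhere results rely on short steps and complex starting points. We have not proved them for the nonmonotone trust region algorithm of [1], and a complete classification for real starting points remains open.
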